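# The Worst-Case Cost of Dropouts and Collusion in Hierarchical Secure Linearly Separable Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secure linearly separable computation over a network of one server, $U\ge2$ relays and clustered users, with an arbitrary fixed data assignment. For multi-dimensional tasks, Zhang, Sun, Wan and Zhang left open how to handle user dropouts and stronger user collusion. We show that, for long inputs, any linear scheme that ignores dropouts and security can be transformed into one that tolerates dropouts and is secure against the server and each relay. It suffices that, in every cluster, the dropouts are fewer than the replication factor and the colluders are fewer than the survivors. The new rates are explicit functions of the old ones.

We then show that this transformation cannot be improved in general. Consider clusters of $V$ users, each with replication factor $r$, $s$ dropouts and $T$ colluders, over a field of size at least $V$. For every integer ratio $\ell\in[T+r,V]$ between the original relay and user rates, we construct an instance whose linear capacity region is exactly the region given by the transformation. Its corner points are also optimal among nonlinear schemes. For $U\ge3$ and $T\ge1$ there are two corners, so no scheme minimizes the rates of both layers.

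**Index Terms.** Linearly separable computation, hierarchical network, user dropouts, user collusion, capacity region.

## I. Introduction

When datasets are replicated across users, coding lets a server compute a function of all the data without hearing from every user. Gradient coding does this for a sum [2], and its optimal linear communication cost is known for every data assignment [3]. Linearly separable computation asks for $K_c$ linear combinations at once [4]. For $K_c>1$, dropouts have been treated under designed assignments, such as the cyclic one [4], [5]. Arbitrary assignments have been treated without dropouts [6]. In a star network, a linear scheme can be made secure against the server with no extra communication [7].

In a hierarchical network the inputs must also be hidden from the relays. This has been studied for sums, both without replication [8], [9] and with it [10]. The closest work to ours is that of Zhang, Sun, Wan and Zhang [1], who combine arbitrary assignments with security against a server or relay that colludes with users. Their scheme for $K_c=1$ tolerates dropouts. Their construction for $K_c>1$ allows no dropouts, and only a number of colluders determined by the assignment. They list both restrictions as open directions. To our knowledge, the only secure method previously available for $K_c>1$ with dropouts in this model is to repeat a one-dimensional scheme $K_c$ times.

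We ask how much communication these requirements add to a task that one already knows how to compute without them.

*Main Contributions.*

- **A transformation for every linear task.** Suppose that each cluster has fewer dropouts than its replication factor and fewer colluders than survivors. For long inputs, we turn any linear scheme without dropouts or security into a secure, dropout-tolerant one (Theorem 2). The task, the assignment and the cluster sizes are arbitrary. The overhead of tolerating $s$ dropouts at replication $r$, before security is added, is a factor $r/(r-s)$ in the user rate, whatever $K_c$ is.
- **A matching converse.** For symmetric clusters, $q\ge V$ and every integer rate ratio $\ell\in[T+r,V]$, we give an instance on which the transformation attains the whole linear capacity region (Theorems 1 and 3). The corner points are optimal for nonlinear schemes too. The whole region is optimal for them when $U=2$ or $T=0$.

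The construction uses several known ideas: polynomials that vanish at the users lacking a dataset [3], keys that the decoder cancels [7], ramp secret sharing [11], and generic linear masking as in secure network coding [12]. The linear converse uses the common information of subspaces [13]. The new ingredients are an erasure code that preserves the support of an arbitrary transmission (Lemma 1), a key structure that trades one layer against the other, and the converse inequalities.

*Paper Organization.* Section II gives the model and Section III the results. Section IV describes the transformation, and Section V concludes. The converse is proved in the Appendix.

*Notation Convention.* We write $[n]=\{1,\dots,n\}$. Sets are calligraphic and matrices are bold. For variables indexed by clusters, $Y_{\mathcal J}=(Y_u)_{u\in\mathcal J}$, $Y_{-j}=(Y_u)_{u\ne j}$ and $Y=(Y_u)_{u\in[U]}$.

## II. System Model

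We follow [1]. A server is connected to $U\ge2$ relays, and relay $u$ serves the users $(u,v)$, $v\in[V_u]$. There are $K$ datasets. Dataset $k$ yields an input $W_k\in\mathbb F_q^L$, known to the users that store it. The inputs are independent and uniform. Each is cut into $p$ equal pieces, and the server wants $\mathbf FW$, where $W$ lists all pieces and $\mathbf F\in\mathbb F_q^{pK_c\times pK}$. The matrix is random in [1]. Here it is any fixed matrix.

Every dataset stored in cluster $u$ is stored by at least $r_u$ users of that cluster. At most $s_u$ users of the cluster drop out and at most $T_u$ collude. We assume throughout that

$$s_u<r_u,\qquad h_u\triangleq V_u-s_u-T_u\ge1. \tag{1}$$

A source key $Z$ is independent of $W$. User $(u,v)$ holds a function $Z_{u,v}$ of it, and sends a function $X_{u,v}$ of its key and its inputs. Write $X_u=(X_{u,v})_{v\in[V_u]}$. Relay $u$ sends a function $Y_u$ of its set of survivors and their messages.

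*Decodability.* For every admissible choice of survivor sets, $\mathbf FW$ is a function of $Y$. This function may depend on the survivor sets. The converse allows such dependence, and our scheme does not need it.

Let $\mathcal T$ be any set with at most $T_u$ users from each cluster $u$. Let $W_{\mathcal T}$ and $Z_{\mathcal T}$ be the inputs and keys of these users.

*Security against server.*

$$I(Y;W\mid \mathbf FW,W_{\mathcal T},Z_{\mathcal T})=0. \tag{2}$$

*Security against relays.*

$$I(X_j;W\mid W_{\mathcal T},Z_{\mathcal T})=0\quad\text{for all }j\in[U]. \tag{3}$$

**Objective.** A scheme achieves $(R_1,R_2,R_Z)$ if every $Y_u$, $X_{u,v}$ and $Z_{u,v}$ has at most $R_1L$, $R_2L$ and $R_ZL$ symbols, respectively. The length $L$ may be large, and pieces may be subdivided. A scheme is *linear* if $Z$ is a uniform vector and all maps are $\mathbb F_q$-linear for each choice of survivors. As in [1], the capacity region $\mathcal R$ is the closure of the rates of linear schemes. We write $\mathcal R^{\rm all}$ when nonlinear schemes are allowed.

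A *plain scheme* is a linear scheme with no keys and no security requirement, which has to decode only when nobody drops out. We denote its relay and user rates by $(P_1,P_2)$.

**Remark 1.** By (3), $Y_1$ is independent of $W$, so $H(\mathbf FW)=H(\mathbf FW\mid Y_1)\le H(Y_{-1})$. Every secure scheme therefore satisfies

$$\operatorname{rank}(\mathbf F)/p\le(U-1)R_1. \tag{4}$$

It follows that [1, Theorem 5] needs a correction. Take two clusters of one user each, both storing both of $K=2$ datasets. For $R_2=1$, that theorem gives $R_1=1$ and $K_c=2$. This contradicts (4) whenever $\mathbf F$ is invertible. We do not use that theorem.

## III. Main Results

We first define the extremal instance. All clusters have the same parameters $(V,r,s,T)$, and $h=V-s-T$. Let $q\ge V$, and let $\ell$ be an integer with $T+r\le\ell\le V$.

**The instance $\mathcal I_\ell$.** For each cluster $u$, each $r$-subset $\mathcal A\subseteq[V]$ and each $i\in\mathcal A$, there is an input $W_{u,\mathcal A,i}$. It is held exactly by the users $(u,v)$ with $v\in\mathcal A$. The task is $S=(S_1,\dots,S_U)$, where

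$$Q_{u,i}=\sum_{\mathcal A\ni i}W_{u,\mathcal A,i},\qquad S_u=\begin{bmatrix}\mathbf I_T&\mathbf 0\\ \mathbf 0&\mathbf G\end{bmatrix}\begin{bmatrix}Q_{u,1}\\ \vdots\\ Q_{u,V}\end{bmatrix}.$$

Here $\mathbf G$ is an $(\ell-T)\times(V-T)$ Vandermonde matrix with distinct nodes, so $K_c=U\ell$. The instance has a plain scheme with rates $(\ell,1)$: user $(u,i)$ sends $Q_{u,i}$ and relay $u$ sends $S_u$.

For a rate tuple, define

$$\nu\triangleq h\min\{R_2,R_Z\}-\gamma,\qquad\text{where}\quad \gamma\triangleq\frac{hr}{r-s}-(\ell-T). \tag{5}$$

**Theorem 1.** *For the instance $\mathcal I_\ell$, every tuple in $\mathcal R^{\rm all}$ satisfies*

$$(U-1)R_1\ge U\ell, \tag{6a}$$
$$(U-1)\nu\ge U\ell-T, \tag{6b}$$
$$(U-1)R_1+(U-1)^2\nu\ge U^2\ell-T, \tag{6c}$$
$$\big((U-1)^2+1\big)R_1+(U-2)\nu\ge U^2\ell. \tag{6d}$$

*Every tuple in $\mathcal R$ also satisfies*

$$R_1+(U-2)\nu\ge U\ell. \tag{7}$$

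The quantity $\nu$ has the following meaning. A cluster may have only $h$ users that survive and do not collude. Protection against dropouts can force $\gamma$ units of their transmission to describe data that the server does not want. What remains, $\nu$, must carry both the task and the keys that protect other clusters.

The next theorem gives the transformation.

**Theorem 2.** *Consider any task and assignment satisfying (1) that have a plain scheme with rates $(P_1,P_2)$. Let $\rho_u=\min\{r_u,V_u-T_u\}$ and $T_{\max}=\max_uT_u$. For $\theta\in[0,1]$, put*

$$\delta=\frac{P_1+\theta(U-2)T_{\max}P_2}{U-1}.$$

*Then $\mathcal R$ contains the tuple*

$$R_1=P_1+\delta,\qquad R_2=R_Z=\max_{u}\left\{\frac{\rho_u}{\rho_u-s_u}P_2+\frac{(1-\theta)T_uP_2+\delta}{h_u}\right\}. \tag{8}$$

The terms of (8) come from three parts of the scheme.

- The factor $\rho_u/(\rho_u-s_u)$ lets the relay reconstruct every plain message, including those of the users who dropped out.
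- The term $\delta$ pays for keys that each cluster carries to the server on behalf of the others.
- The term $(1-\theta)T_uP_2$ hides part of the masks of a cluster from its own users. The more is hidden, the more keys different clusters can share, and the less the relays send.

The two bounds meet.

**Theorem 3.** *Let all clusters have parameters $(V,r,s,T)$ with $s<r$. Let $q\ge V$, and let $\ell$ be an integer with $T+r\le\ell\le V$. Let $\mathcal P$ be the set of tuples satisfying (6a), (6b) and (7).*

1. *Every instance that has a plain scheme with rates $(\ell,1)$ satisfies $\mathcal R\supseteq\mathcal P$. The instance $\mathcal I_\ell$ satisfies $\mathcal R=\mathcal P$.*
2. *If $U=2$ or $T=0$, then $\mathcal I_\ell$ also satisfies $\mathcal R^{\rm all}=\mathcal P$.*
3. *If $U\ge3$ and $T\ge1$, then $\mathcal P$ has the two corners*

$$(R_1,\nu)=\Big(\frac{U\ell}{U-1},\frac{U\ell}{U-1}\Big)\quad\text{and}\quad\Big(\frac{U\ell+(U-2)T}{U-1},\frac{U\ell-T}{U-1}\Big).$$

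*Over $\mathcal R^{\rm all}$ for $\mathcal I_\ell$, the first corner has the least $R_1$, and the least $\nu$ for that $R_1$. The second has the least $\nu$, and the least $R_1$ for that $\nu$.*

*Proof.* Here $\rho_u=r$, so (5) and (8) give

$$R_1=\frac{U\ell+\theta(U-2)T}{U-1},\qquad\nu=\frac{U\ell-\theta T}{U-1}. \tag{9}$$

These points meet (7) with equality. They meet (6a) with equality at $\theta=0$, and (6b) at $\theta=1$. Hence every point of $\mathcal P$ is coordinatewise at least one of them, and part 1 follows from Theorem 1. If $U=2$ or $T=0$, then (6a) and (6b) imply (7), which gives part 2. For part 3, the point $\theta=0$ meets (6a) and (6d) with equality, and the point $\theta=1$ meets (6b) and (6c) with equality. ∎

Between the corners we do not determine $\mathcal R^{\rm all}$ exactly. Comparing (9) with (6c) shows that, at a given $R_1$, nonlinear schemes can lower $R_2$ by at most $T/(h(U-1)^2)$.

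**Remark 2.** On $\mathcal I_\ell$, repeating the one-dimensional scheme of [1] costs $(R_1,R_2)=(U\ell,\,U\ell/(r-s))$. Both rates grow linearly in $U$, whereas the optimal rates stay bounded. Also, for $r=1$, $s=0$ and $\ell=V$, the task of $\mathcal I_\ell$ is equivalent to any invertible task. In that case Theorem 3 applies to the random tasks of [1] with $K_c=K$, with probability tending to one as $q\to\infty$.

**Remark 3.** Setting the keys to zero turns a secure linear scheme into a plain one. So Theorem 2 also bounds the optimal linear rates of each individual instance from both sides. For example, take symmetric clusters with $s\le r/2$ and $s+T\le V/2$. We may assume $P_1\le VP_2$, and then $\theta=0$ gives $R_1\le2P_1$ and $R_2\le5P_2$. In this range, dropouts and security change the optimal linear rates of every task by at most these constant factors.

## IV. Proof of Theorem 2: Achievable Scheme

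### A. A Motivating Example

We illustrate dropouts and collusion separately.

**Dropouts.** Consider one cluster with $V=3$, $r=2$ and $s=1$. Users $i$ and $j$ both know the symbols $a_{ij}$ and $a_{ji}$. The plain messages are $x_1=a_{12}+a_{13}$, $x_2=a_{21}+a_{23}$ and $x_3=a_{31}+a_{32}$. Let the three users send

$$\begin{bmatrix}a_{12}+a_{13}\\-a_{21}-a_{13}-a_{31}\end{bmatrix},\qquad\begin{bmatrix}-a_{12}-a_{23}-a_{32}\\a_{21}+a_{23}\end{bmatrix},\qquad\begin{bmatrix}a_{23}+a_{32}-a_{13}\\a_{13}+a_{31}-a_{23}\end{bmatrix}.$$

The vectors sum to zero, so any two determine the third. The top entry of the first is $x_1$, the bottom entry of the second is $x_2$, and the entries of the third sum to $x_3$. Each user sends $r/(r-s)=2$ symbols.

**Collusion.** Let $U=3$, $V=2$, $T=1$ and $s=0$. Each user has its own input, and the server wants all six. There are three rounds. In each round, two clusters send one data symbol per user, and the remaining cluster is a *helper* that carries their keys. Each cluster helps once, so $L=2$. The keys can be chosen in two ways.

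- *Exposed masks ($\theta=1$).* The four data symbols are masked by $N_1$, $N_2$, $N_3$ and $N_1+N_2+N_3$. The two helper users send additive shares of $(N_1,N_2,N_3)$, which their relay adds. Any three masks are independent, so a colluder in one data cluster reveals nothing about the masks of the other. In total each relay sends 7 symbols and each user sends 5. Thus $(R_1,R_2)=(3.5,2.5)$.
- *Hidden masks ($\theta=0$).* Both data clusters use the mask $(N_1,N_2)$. In each of the three clusters, the users hold fresh additive shares of this pair. A data user adds its symbol to its own coordinate of its share. Every user sends its share, and every relay sends the sum. In total each relay and each user sends 6 symbols. Thus $(R_1,R_2)=(3,3)$.

These are the two corners in Theorem 3.

### B. General Scheme

Since $\mathcal R$ is closed, we may take $\theta$ rational. Repeat the plain scheme until all dimensions below are integers. Then regard it as a scheme over a large extension field $\mathbb K$ of $\mathbb F_q$, with input length $n$. Put $a=P_1n$ and $b=P_2n$.

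In the plain scheme, user $(u,v)$ sends $x_{u,v}\in\mathbb K^b$, relay $u$ sends $\mathbf A_ux_u\in\mathbb K^{a_u}$ with $a_u\le a$, and the server outputs $\sum_u\mathbf D_u\mathbf A_ux_u$. After deleting dependent rows, each $\mathbf A_u$ has full row rank.

We will need matrices that satisfy finitely many rank lower bounds, each of which can be satisfied on its own. Each bound holds when some nonzero polynomial in the entries does not vanish. Over a large enough field the product of these polynomials has a non-root, so all the bounds hold together. We call such a choice *generic*.

Fix distinct $\alpha_1,\alpha_2,\ldots\in\mathbb K$. A *polynomial of width $d$* in cluster $u$ is a polynomial $f$ of degree less than $V_u-s_u$ with coefficients in $\mathbb K^d$. The *share* of user $(u,v)$ is $f(\alpha_v)$. The shares of any survivor set determine $f$.

**Lemma 1.** *Let $b'_u=b\rho_u/(\rho_u-s_u)$. There are $b\times b'_u$ matrices $\mathbf\Pi_{u,v}$ with the following property. For every $\mathcal A\subseteq[V_u]$ with $|\mathcal A|\ge\rho_u$ and all vectors $x_v\in\mathbb K^b$, $v\in\mathcal A$, some polynomial $f$ of width $b'_u$ satisfies*

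$$\mathbf\Pi_{u,v}f(\alpha_v)=x_v\ \ (v\in\mathcal A),\qquad f(\alpha_v)=0\ \ (v\notin\mathcal A).$$

*Proof.* Drop the index $u$. We may assume that $\rho-s$ divides $b$. By taking direct sums, it is enough to treat $b=\rho-s$ and $b'=\rho$. By linearity, it is enough to treat $|\mathcal A|=\rho$.

The polynomials vanishing outside $\mathcal A$ form a space of dimension $\rho(\rho-s)$. So $f\mapsto(\mathbf\Pi_vf(\alpha_v))_{v\in\mathcal A}$ is a map between spaces of equal dimension. We show that it is injective for some choice of the matrices.

Label $\mathcal A$ by $\mathbb Z_\rho$, and let $\mathbf\Pi_v$ select the coordinates $v,v+1,\dots,v+\rho-s-1$. Each coordinate is selected by $\rho-s$ users. If $f$ is in the kernel, each of its coordinates has $(V-\rho)+(\rho-s)=V-s$ roots, so $f=0$. A generic choice therefore works for all $\mathcal A$ at once. ∎

For a polynomial $f$ of width $d/h_u$, let $\lambda(f)\in\mathbb K^d$ list its coefficients of degrees $T_u,\dots,V_u-s_u-1$. The $T_u$ lower coefficients can be chosen to cancel any $T_u$ shares. This gives the usual ramp property [11]:

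> (R) For any set of at most $T_u$ users, every value of $\lambda(f)$ is attained by some $f$ whose shares vanish on that set.

**User-to-Relay layer.** The new inputs consist of $U-1$ blocks of length $n$. Cluster indices are taken modulo $U$. For block $i\in[U-1]$ of cluster $u$, the helper is cluster $u+i$. Put

$$m=a+\theta(U-2)T_{\max}b.$$

A *codeword* $c$ consists of the following polynomials in every cluster $u$:

- for each $g\ne u$, a polynomial $f_{u,g}$ of width $b'_u$;
- for each $g\ne u$, a polynomial $f'_{u,g}$ of width $(1-\theta)T_ub/h_u$;
- one polynomial $f''_u$ of width $m/h_u$.

Each user sends its shares of one codeword, specified below. Each relay interpolates the polynomials of its cluster from the surviving shares.

**Relay-to-Server layer.** Relay $u$ sends $t_u=\lambda(f''_u)\in\mathbb K^m$ and, for each $g\ne u$,

$$y_{u,g}=\mathbf A_u\big(\mathbf\Pi_{u,v}f_{u,g}(\alpha_v)\big)_{v\in[V_u]}+\mathbf B_u\lambda(f'_{u,g})\in\mathbb K^{a_u}. \tag{10}$$

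For block $i$, the server outputs

$$\sum_u\mathbf D_u\,(y_{u,u+i}+\mathbf H_ut_{u+i}). \tag{11}$$

Let $\Delta(c)$ be the list of these outputs. It is linear in $c$.

We now choose $\mathbf B_u$ and $\mathbf H_u$. For a set $\mathcal T_u$ of at most $T_u$ users of cluster $u$, let $\mathcal Y_u(\mathcal T_u)$ be the space of values of (10) over all polynomials whose shares vanish on $\mathcal T_u$.

Since $V_u-T_u\ge\rho_u$, Lemma 1 applies to the complement of $\mathcal T_u$. The first term of (10) therefore ranges over the span of all but at most $T_ub$ columns of $\mathbf A_u$. By (R), the second term ranges over the span of the $(1-\theta)T_ub$ columns of $\mathbf B_u$. For generic $\mathbf B_u$, we obtain

$$\operatorname{codim}\mathcal Y_u(\mathcal T_u)\le\theta T_ub\quad\text{for all }\mathcal T_u. \tag{12}$$

For a colluding set $\mathcal T$ and distinct clusters $j,g$, consider the map

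$$t\in\mathbb K^m\ \longmapsto\ \Big(\mathbf H_jt,\ \big(\mathbf H_ut\bmod\mathcal Y_u(\mathcal T_u)\big)_{u\ne j,g}\Big). \tag{13}$$

By (12), its target has dimension at most $m$. Every linear map into that target arises from some choice of the $\mathbf H_u$. So for generic $\mathbf H_u$, all the maps (13) are onto.

**Encoding and decodability.** Fix a block $i$ and a dataset stored in cluster $u$. Its contribution to the plain messages of the cluster is supported on its holders, of whom there are at least $\rho_u$. Lift this contribution, linearly, to a polynomial as in Lemma 1. Let $f_{u,u+i}$ be the sum of the lifts over all datasets stored in cluster $u$, and set all $f'$ and $f''$ to zero.

This defines a codeword $\Gamma(W)$ that is linear in $W$. The shares of each user depend only on its own inputs. Equations (10) and (11) reduce to the plain scheme, so $\Delta(\Gamma(W))=\mathbf FW$.

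Let $Z$ be uniform on $\ker\Delta$, and give each user its shares of $Z$ as its key. The users send their shares of

$$\Gamma(W)+Z.$$

For every choice of survivors, the server obtains $\Delta(\Gamma(W)+Z)=\mathbf FW$.

To prove security, fix $\mathcal T$ and two input values $w,w'$ that agree on $W_{\mathcal T}$. The codeword $c=\Gamma(w-w')$ has zero shares on $\mathcal T$.

**Security against relays.** Fix a relay $j$. We construct a codeword $\tilde c$ with $\Delta(\tilde c)=\Delta(c)$ whose shares vanish on $\mathcal T$ and on all of cluster $j$.

The relay outputs of $c$ satisfy $y_{u,g}\in\mathcal Y_u(\mathcal T_u)$ and $t_u=0$. Put $\tilde t_j=0$. For each $g\ne j$, use the surjectivity of (13) to choose $\tilde t_g$ with

$$\mathbf H_j\tilde t_g=y_{j,g},\qquad\mathbf H_u\tilde t_g\in\mathcal Y_u(\mathcal T_u)\quad(u\ne j,g).$$

Put $\tilde y_{u,g}=y_{u,g}-\mathbf H_u\tilde t_g$ for all $u\ne g$. This leaves (11) unchanged. All new outputs of cluster $j$ are zero, so zero polynomials produce them. For $u\ne j$ we have $\tilde y_{u,g}\in\mathcal Y_u(\mathcal T_u)$. By the definition of this space and by (R), the new outputs of cluster $u$ are produced by polynomials whose shares vanish on $\mathcal T_u$. This gives $\tilde c$.

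The key $Z'=Z+c-\tilde c$ is again uniform on $\ker\Delta$, and $Z'_{\mathcal T}=Z_{\mathcal T}$. Moreover,

$$\Gamma(w')+Z'=\Gamma(w)+Z-\tilde c,$$

which agrees with $\Gamma(w)+Z$ on cluster $j$. So $(X_j,Z_{\mathcal T})$ has the same distribution under $w$ and $w'$. This proves (3).

**Security against server.** Suppose also that $\mathbf Fw=\mathbf Fw'$. Then $c\in\ker\Delta$. The key $Z'=Z+c$ is uniform on $\ker\Delta$, agrees with $Z$ on $\mathcal T$, and satisfies $\Gamma(w')+Z'=\Gamma(w)+Z$. This proves (2), even for a server that sees all user messages.

**Performance.** Each input has $(U-1)n$ symbols. A relay sends at most $(U-1)a+m$ symbols. The message and the key of a user in cluster $u$ each have

$$(U-1)\Big(b'_u+\frac{(1-\theta)T_ub}{h_u}\Big)+\frac m{h_u}$$

symbols. Since $m=(U-1)n\delta$, these are the rates (8). ∎

**Remark 4.** Without security, only the polynomials $f_{u,g}$ are needed, and one can take $\rho_u=r_u$. In a star network with replication at least $r$, Lemma 1 thus makes any linear scheme tolerate $s<r$ stragglers at $r/(r-s)$ times its communication cost. This applies in particular to the scheme of [6].

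## V. Conclusions

Under (1) and for long inputs, any linear scheme for a linearly separable task can be made secure and dropout-tolerant at an explicit cost. For symmetric clusters, $q\ge V$ and integer rate ratios in $[T+r,V]$, this cost is exactly the worst case for linear schemes, and its corner points are optimal for all schemes.

The result is a worst-case one, and particular tasks may cost less. We leave open whether (7) holds for nonlinear schemes, the complete worst-case region for other parameters, and the smallest source key.

## Appendix: Proof of Theorem 1

Entropies are measured in $q$-ary units and divided by $L$. Let $W^{(u)}$ be the inputs of cluster $u$, and $W^{(-u)}$ all other inputs. The variables $W^{(1)},\dots,W^{(U)},Z$ are independent. All messages of cluster $u$ are functions of $(W^{(u)},Z)$.

Let $\mathcal T_u=\{u\}\times[T]$. Denote the inputs, keys and messages of these users by $\Omega_u$, $\hat Z_u$ and $A_u$. Put $\Lambda_u=(\Omega_u,S_u)$.

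For $i\le T$, the sum $Q_{u,i}$ is a function of $\Omega_u$. For $i>T$, it has a summand outside $\Omega_u$, because $V-T\ge r$. Different sums have disjoint summands. Hence

$$H(S_u)=\ell,\qquad H(S_u\mid\Omega_u)=\ell-T. \tag{14}$$

### A. Three lemmas

**Lemma 2.** *For each $j$, the pair $(X_j,\hat Z_{-j})$ is independent of $W$. The tuple $A$ is also independent of $W$. Finally, $H(X_{u,v})\le\min\{R_2,R_Z\}$.*

*Proof.* The inputs $\Omega_{-j}$ are independent of $(X_j,Z)$, and $Z$ is independent of $W$. So

$$I(X_j,\hat Z_{-j};W)=I(X_j;W\mid\Omega_{-j},\hat Z_{-j}),$$

which is zero by (3).

Since $A$ is a function of $(X_j,\hat Z_{-j},W^{(-j)})$, it follows that $I(A;W^{(j)}\mid W^{(-j)})=0$. The inputs of different clusters are independent, so

$$I(A;W)\le\sum_jI(A;W^{(j)}\mid W^{(-j)})=0.$$

Lastly, $H(X_{u,v})\le R_2$, and $H(X_{u,v})=H(X_{u,v}\mid W)\le H(Z_{u,v})\le R_Z$. ∎

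**Lemma 3.** *Each cluster $u$ has $h$ users outside $\mathcal T_u$ whose messages $B_u$ satisfy $H(B_u\mid Z,\Lambda_u)\ge\gamma$.*

*Proof.* Let $\mathcal A$ be an $r$-subset of $[V]\setminus[T]$. Let $E_{\mathcal A}$ consist of $Z$ and all inputs except the $r$ inputs $W_{u,\mathcal A,i}$, $i\in\mathcal A$. Any $r$ columns of $\mathbf G$ are independent, since $r\le\ell-T$. So $S_u$ and $E_{\mathcal A}$ determine the missing inputs.

Let any $s$ users of $\mathcal A$ drop out. All messages of users outside $\mathcal A$ are functions of $E_{\mathcal A}$. By decodability, the messages of the other $r-s$ users of $\mathcal A$ have entropy at least $r$ given $E_{\mathcal A}$. In particular, some $v\in\mathcal A$ has

$$H(X_{u,v}\mid E_{\mathcal A})\ge\frac r{r-s}.$$

Now select users from $[V]\setminus[T]$. While more than $r$ are unselected, take an $r$-set $\mathcal A$ of unselected users and select such a $v$. When $r$ remain, let $\mathcal A$ be these users and select any $r-s$ of them. In total $h$ users are selected.

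At each step, $Z$, $\Omega_u$ and the previously selected messages are functions of the current $E_{\mathcal A}$. The chain rule gives

$$H(B_u\mid Z,\Omega_u)\ge(V-T-r)\frac r{r-s}+r=\frac{hr}{r-s}.$$

By (14), conditioning further on $S_u$ removes at most $\ell-T$. ∎

From now on, the survivors in cluster $u$ are $\mathcal T_u$ and these $h$ users. Thus $Y_u$ is a function of $(A_u,B_u)$. Define

$$\eta_u=H(Y_u\mid Z,\Lambda_u),\qquad\nu_u=H(Y_u\mid A_u)-\eta_u.$$

Since $A_u$ is a function of $(Z,\Lambda_u)$, Lemmas 2 and 3 give

$$\nu_u=I(Y_u;Z,\Lambda_u\mid A_u)\le I(B_u;Z,\Lambda_u\mid A_u)\le H(B_u)-\gamma\le\nu. \tag{15}$$

Given $(Z,\Lambda)$, the messages $Y_u$ are independent, with conditional entropies $\eta_u$.

**Lemma 4.** *For every $\mathcal J\subseteq[U]$ and $j\in[U]$,*

$$U\ell+H(Y_j\mid A_{\mathcal J},\Lambda)\le(U-|\mathcal J|)R_1+\sum_{u\in\mathcal J}\nu_u+\mathbf 1\{j\in\mathcal J\}\,\eta_j. \tag{16}$$

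*Proof.* By subadditivity,

$$H(Y\mid A_{\mathcal J})\le(U-|\mathcal J|)R_1+\sum_{u\in\mathcal J}(\nu_u+\eta_u).$$

On the other hand,

$$H(Y\mid A_{\mathcal J})=I(Y;\Lambda\mid A_{\mathcal J})+H(Y_j\mid A_{\mathcal J},\Lambda)+H(Y_{-j}\mid Y_j,A_{\mathcal J},\Lambda).$$

Both $Y$ and $\Lambda$ determine $S$, which is independent of $A$. So the first term is at least $U\ell$. Conditioning on $Z$ shows that the last term is at least $\sum_{u\ne j}\eta_u$. ∎

### B. Proof for general schemes

Inequality (6a) is (4). For each of the other three, we sum (16) over $j=2,\dots,U$.

*Proof of (6b).* Take $\mathcal J=[U]$. By (3),

$$H(Y_j\mid A,\Lambda)\ge H(Y_j\mid\hat Z,W)=H(Y_j\mid\hat Z,\Omega).$$

The sum of these terms is at least

$$\begin{aligned}H(Y_{-1}\mid Y_1,\hat Z,\Omega)&=H(S\mid Y_1,\hat Z,\Omega)+H(Y_{-1}\mid Y_1,\hat Z,\Lambda)\\&\ge U(\ell-T)+\sum_{j\ge2}\eta_j.\end{aligned}$$

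The equality uses decodability. The inequality uses (3) for relay 1, together with (14). The terms $\eta_j$ cancel, and (15) leaves

$$(U-1)U\ell+U(\ell-T)\le(U-1)U\nu.$$

This is (6b).

*Proof of (6c).* Take $\mathcal J=[U]\setminus\{j\}$. By Lemma 2,

$$H(Y_j\mid A_{-j},\Lambda)\ge H(Y_j\mid\hat Z_{-j},W)=H(Y_j\mid\hat Z_{-j}).$$

The sum of these terms is at least

$$H(Y_{-1}\mid Y_1,\hat Z)\ge H(S\mid Y_1,\hat Z)=(U-1)\ell+H(S_1\mid Y_1,\hat Z)\ge U\ell-T.$$

The equality holds because $S_{-1}$ is independent of $(W^{(1)},Z)$. The last step conditions on $\Omega$ and uses (3) and (14). Hence

$$(U-1)U\ell+U\ell-T\le(U-1)\big(R_1+(U-1)\nu\big),$$

which is (6c).

*Proof of (6d).* Take $\mathcal J=\{1\}$, and put $G=(A_1,W^{(1)})$. For $j\ge2$, Lemma 2 shows that $(Y_j,G)$ is independent of $W^{(-1)}$. So

$$H(Y_j\mid A_1,\Lambda)\ge H(Y_j\mid A_1,W)=H(Y_j\mid G).$$

Summing (16) gives

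$$(U-1)U\ell+H(Y_{-1}\mid G)\le(U-1)^2R_1+(U-1)\nu_1. \tag{17}$$

The messages $Y_{-1}$ are independent of $W^{(1)}$, and $Y$ determines $S_1$. Hence $I(Y_1;W^{(1)}\mid Y_{-1})\ge\ell$, and

$$H(Y_1\mid Y_{-1},G)\le R_1-\ell.$$

Since $X_1$ is independent of $W$, we also have

$$H(Y\mid G)\ge I(Y;W\mid G)+H(Y_1\mid A_1,W)\ge(U-1)\ell+H(Y_1\mid A_1).$$

Subtracting, and using $H(Y_1\mid A_1)\ge\nu_1$, gives $H(Y_{-1}\mid G)\ge U\ell+\nu_1-R_1$. Inserting this in (17) and applying (15) yields (6d).

### C. Proof for linear schemes

For the fixed survivor sets, write the decoder as $S=\sum_u\mathbf D_uY_u$. Replace each $Y_u$ by $\mathbf D_uY_u$. The new $Y_u$ is still a function of $(A_u,B_u)$ with entropy at most $R_1$, so (15) applies to it.

Only $Y_u$ depends on $W^{(u)}$. Its data part is therefore exactly $S_u$, placed in block $u$. Thus $\eta_u=0$ and $H(Y_u\mid A_u)\le\nu$.

All variables are now linear forms in the uniform vector $(W,Z)$. Let $O_u$ be a basis of the forms that lie both in the span of $Y_u$ and in the span of $A_u$. The dimension formula for subspaces gives

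$$H(Y_u\mid O_u)=H(Y_u\mid A_u)\le\nu.$$

Let $N_u$ be the key part of $O_u$. It has three properties.

1. $N_u$ is a function of $\hat Z_u$, because $O_u$ is linear in $A_u$.
2. $N_u$ is a function of $Y$, because $O_u-N_u$ is a function of $S_u$.
3. $H(N)=H(O\mid W)=H(O)$, because $A$ is independent of $W$.

By the first property and Lemma 2, the pair $(Y_j,N_{-j})$ is independent of $S$. By the second property and decodability, both are functions of $Y$. So for every $j$,

$$H(Y)\ge U\ell+H(Y_j,N_{-j})\ge U\ell+H(N_{-j})+H(Y_j\mid N).$$

Sum over $j\in[U]$. Han's inequality [14] gives $\sum_jH(N_{-j})\ge(U-1)H(N)$, and subadditivity gives $\sum_jH(Y_j\mid N)\ge H(Y)-H(N)$. With the third property,

$$\begin{aligned}U^2\ell&\le(U-1)H(Y)-(U-2)H(O)\\&=H(Y)+(U-2)H(Y\mid O)\\&\le UR_1+(U-2)U\nu.\end{aligned}$$

This is (7). ∎
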